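# Optimal Clean Error under Clean-Label Backdoor Attack: Exponent 2/3 and a Transition at Poisoning Rate 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

A clean-label backdoor attack adds a trigger to a random fraction $\alpha$ of one class. Yu et al. (2024) bounded the clean error of a network trained on $N$ such samples by a multiple of its poisoned training error plus a term of order $1/((1-\alpha)\sqrt N)$. We determine the smallest clean error that any training method can guarantee in their model.

Suppose a class of capacity $\Lambda$ contains a perfect classifier, and the trigger is one vector that is disclosed to the learner. The optimal worst-case error is $\Theta((\Lambda/N)^{2/3})$ for every fixed $\alpha\ne1/2$, and $\Theta((\Lambda/N)^{1/2})$ at $\alpha=1/2$. Thus knowing the trigger does not restore the clean rate $\Lambda/N$, and poisoning half of the class does more damage than poisoning 99% of it.

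Our bounds match up to absolute constants, uniformly in the poisoning rate and the approximation error, and they also cover sample-wise triggers. For triggers designed after the training set is seen, we show that the order $1/((1-\alpha)\sqrt N)$ is optimal for $\alpha\ge1/2$, up to a logarithmic factor. The results hold for ReLU networks up to logarithmic factors.

## 1 Introduction

A generalization bound certifies the population error of a trained classifier. How far such a bound can be improved is limited by the *minimax error*, the best guarantee available to any learner. Measure the capacity $\Lambda$ of a class by the logarithm of its growth function. If the class contains a perfect classifier and the $N$ samples are clean, the worst-case minimax error has order $\Lambda/N$.

In a clean-label backdoor attack, a random fraction $\alpha$ of the target-class inputs $x$ are replaced by $x+\mathcal P(x)$, and all labels are kept. Let $\mathcal D$ be the clean distribution and $\mathcal D_P$ the poisoned training set. For two classes and fixed confidence, Theorem 4.1 of Yu et al. (2024) states that every network $\mathcal F$ of width $W$ and depth $D$ satisfies

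$$\mathcal E(\mathcal F,\mathcal D)\le \frac{4-2\alpha}{1-\alpha}\,\mathcal E(\mathcal F,\mathcal D_P)+O\Big(\frac{WD}{(1-\alpha)\sqrt N}\Big).\tag{1}$$

This does not identify the attainable clean error. The trigger may move target samples onto non-target samples, and then the first term stays bounded away from zero for every classifier. Also, the optimality argument in their Appendix C concerns the fluctuation of one fixed classifier on clean data, so it does not constrain learners. We ask three questions.

**Q1: If the defender is given the trigger, does poisoning still cost clean accuracy?**

This is the defender's most favorable situation. It arises when the poisoning tool is public or the trigger has been recovered. The defender knows $\mathcal P$ and $\alpha$, but not which samples were altered.

**Theorem 1.1 (Informal).** *Fix $\alpha\in(0,1)$, and suppose the class contains a perfect classifier. With the trigger known, the worst-case minimax clean error has the following order.*

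| Trigger | $\alpha<1/2$ | $\alpha=1/2$ | $\alpha>1/2$ |
|---|---|---|---|
| One vector for all samples | $(\Lambda/N)^{2/3}$ | $(\Lambda/N)^{1/2}$ | $(\Lambda/N)^{2/3}$ |
| Sample-wise | $(\Lambda/N)^{2/3}$ | $(\Lambda/N)^{1/2}$ | $(\Lambda/N)^{1/2}$ |

For $\alpha<1/2$, poisoning acts on distributions by a known operator with a bounded inverse. One might therefore expect it to cost only a constant factor, as known label noise does. Instead it changes the exponent.

**Q2: Is the factor $1/(1-\alpha)$ in (1) the true price of heavy poisoning?**

The answer depends on when the trigger is designed.

**Theorem 1.2 (Informal).** *Let $\alpha\ge1/2$, and suppose the class contains a perfect classifier. Against a trigger fixed in advance, the minimax error has order $\sqrt{\Lambda/((1-\alpha)N)}$. Against a trigger designed after the training set and the poisoned subset are drawn, it has order $\sqrt{\Lambda/N}/(1-\alpha)$, up to a factor $\sqrt{\ln N}$. Both rates are capped at one.*

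**Q3: Which learner attains the exponent $2/3$?**

Neither of the two standard ideas suffices. Correcting the loss for the known corruption gives exponent $1/2$. So does covering the observed target class by several hypotheses. Our learner first covers coarsely and then applies the correction only to what remains, where it has small variance.

## 2 Related Work

**Poisoning and backdoors.** When both classes can be corrupted arbitrarily, an error proportional to the corruption rate is unavoidable (Kearns & Li, 1993; see Blanc, 2026, for optimal constants). Here one class is clean, and the error can vanish for every $\alpha<1$. Wang et al. (2024) analyze the statistics of backdoors with altered labels. Hanneke et al. (2022) treat poison aimed at one test point. Larsen et al. (2026) study adaptive poison that is correctly labeled, whereas a trigger may carry a sample across the true boundary.

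**One trusted sample.** The closest work is that of Goldwasser et al. (2020) on learning with arbitrary test examples, which is related to reliable learning (Kalai et al., 2012). They use greedy covering to obtain the rate $\tilde O(\sqrt{d/N})$ for VC dimension $d$. They also prove square-root lower bounds, in both $d/N$ and the approximation error.

Our square-root bounds for an *unknown, fixed* trigger are adaptations of this phenomenon and serve only as a baseline. The greedy learner in Appendix C is also adapted from theirs. To our knowledge, the rates for known triggers and the lower bound for adaptive triggers are new.

**Known corruption.** Known label noise of rate below $1/2$ preserves the rate $1/N$ (Angluin & Laird, 1988). For a general invertible corruption, van Rooyen & Williamson (2015), extending Natarajan et al. (2013), minimize an unbiased corrected loss. In our model this gives $O(\sqrt{\Lambda/N}/(1-2\alpha))$ for $\alpha<1/2$. We use their correction, improve the exponent to $2/3$, and show that it cannot be improved further.

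**Tools.** The low-threshold weighted vote in Section 5 follows Helmbold et al. (2000), and the logarithmic score is in the style of Catoni (2012). Forcing a logarithmic factor with a sparse set system is familiar from lower bounds for $\varepsilon$-nets (Komlós et al., 1992).

## 3 Notation

### 3.1 Basic Notation

The labels are $0$ and $1$, and $1$ is the target. We identify a classifier with the set $A\subset\mathbb R^n$ of inputs that it labels $1$. For a distribution $\mathcal D$ on $\mathbb R^n\times\{0,1\}$, put $\mathcal D_y(B)=\mathcal D(B\times\{y\})$. The clean error is

$$\mathcal E(A,\mathcal D)=\mathcal D_0(A)+\mathcal D_1(A^c).$$

A class $\mathcal H$ has *capacity at most $\Lambda$* if it induces at most $e^\Lambda$ labelings on any $2N$ points. This holds, for example, if $\ln|\mathcal H|\le\Lambda$. Given $\rho\in[0,1/2]$, we call $\mathcal D$ *admissible* if some $h^*\in\mathcal H$ has $\mathcal E(h^*,\mathcal D)\le\rho$.

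We assume the usual measurability conditions, and that

$$N\ge2,\qquad 200\ln N\le\Lambda\le N,\qquad 1/N\le\alpha\le1-1/N.$$

We abbreviate

$$\delta=\frac\Lambda N,\qquad\gamma=\rho+\delta,\qquad\beta=\frac{\alpha}{1-\alpha},\qquad\Delta=1-2\alpha .$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

### 3.2 Backdoor Attack

Draw $N$ independent samples from $\mathcal D$. Each sample with label $1$ is *selected* independently with probability $\alpha$, and each selected input $x$ is replaced by $T(x)=x+\mathcal P(x)$. Yu et al. select a subset of prescribed size. Appendix E shows that our three theorems hold for that rule too.

For fixed $T$, the poisoned samples are independent with law $Q$, where

$$Q_0=\mathcal D_0,\qquad Q_1=(1-\alpha)\mathcal D_1+\alpha\,T_\#\mathcal D_1,\tag{2}$$

and $T_\#$ denotes the image of a measure under $T$.

A learner knows $\mathcal H,\alpha,\rho$. It may be randomized and may output any classifier. The minimax error is the infimum over learners of the supremum, over admissible distributions and triggers, of the expected clean error. We consider three versions.

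- $R_{\rm vec}$: the trigger is a constant vector, which is given to the learner.
- $R_{\rm map}$: the trigger is any fixed map, which is given to the learner.
- $R_{\rm ad}$: the attacker chooses the trigger knowing $\mathcal D$, the samples and the selection. The learner is not given it.

Unless a class is specified, we also take the supremum over all classes of capacity at most $\Lambda$.

## 4 Optimal Bounds under Poison

### 4.1 Known Triggers

Define

$$r(\alpha)=\min\Big\{1,\ \ \gamma+\sqrt{\beta\gamma},\ \ \gamma+\Big(\frac{\alpha\,\delta\,\gamma}{(1-2\alpha)^2}\Big)^{1/3}\Big\},$$

where the third entry is omitted when $\alpha\ge1/2$.

**Theorem 4.1.** *We have*

$$R_{\rm map}\asymp r(\alpha),\qquad R_{\rm vec}\asymp r\big(\min\{\alpha,1-\alpha\}\big).$$

*The error $O(\gamma+\sqrt{\beta\gamma})$ is attainable against every fixed trigger without knowing it.*

**Proof idea.** Take $\rho=0$ and fix $\alpha<1/2$. We build a region that receives a constant mass of poison. A hidden fraction $1/q$ of it also contains genuine target mass $\varepsilon$. The rest contains non-target mass $\varepsilon$. A learner that cannot locate the hidden part pays order $\varepsilon$, whether it accepts the region or rejects it.

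There are two clues. The absence of non-target samples gives information $\varepsilon/q$ per sample. The excess target mass $\varepsilon$ lies on a poison background of order $1/q$, so it gives information $\varepsilon^2q$. Both are at most of order $\delta$ when $q=\delta^{-1/3}$ and $\varepsilon=\delta^{2/3}$.

We weaken the second clue further by letting the perturbation of $\mathcal D_1$ alternate in sign along the direction of the trigger. Poisoning multiplies such a perturbation by $1-2\alpha$, so at $\alpha=1/2$ the clue disappears. The proof is in Appendices A and B.

**Remark 4.2.** For $\rho=0$ and $1/4\le\alpha\le3/4$, the theorem reads

$$R_{\rm vec}\asymp\min\big\{\delta^{1/2},\ (\delta/|1-2\alpha|)^{2/3}\big\}.$$

The transition window therefore has width $\delta^{1/4}$. When $\rho>0$, the transition persists with unlimited data. As $\delta\to0$, the error $R_{\rm vec}$ has order $\rho$ for $\alpha\neq1/2$ and order $\sqrt\rho$ for $\alpha=1/2$.

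**Remark 4.3.** Fix $\alpha$ and let $\rho=0$. Over classes of VC dimension at most $d$, where $d\ge2$ and $N/d$ is large, the worst-case $R_{\rm vec}$ has order $(d\ln(N/d)/N)^{2/3}$ for $\alpha\ne1/2$. At $\alpha=1/2$ the exponent is $1/2$. In particular, the logarithm is necessary (Appendix B.3).

**Remark 4.4.** The exponent $2/3$ requires leaving the class. For $\rho=0$, $\alpha<1/2$ and a known vector trigger, there is a class on which every learner with output in the class has error $\gtrsim\min\{1,\sqrt{\alpha\delta}/\Delta\}$ (Appendix B.3).

### 4.2 Adaptive Triggers

The proof of (1) uses only unpoisoned samples, so it also applies to adaptive triggers. For these, the factor $1/(1-\alpha)$ is unavoidable.

**Theorem 4.5.** *We have*

$$\min\Big\{1,\ \gamma+\sqrt{\beta\gamma}+\beta\sqrt{\delta/\ln N}\Big\}\ \lesssim\ R_{\rm ad}\ \lesssim\ \min\Big\{1,\ \gamma+\sqrt{\beta\gamma}+\beta\sqrt\delta\Big\}.$$

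**Proof idea.** The attacker treats $p$ unpoisoned target samples as one line of an affine plane of order $p$. It then uses $p^2-p$ poisoned samples to complete the plane. Each of the $p^2$ non-vertical lines is now an equally plausible clean sample, and they almost all point to different hypotheses. Thus the number of decoys is as large as the number of poisoned samples, although each decoy consists of $p$ samples. The proof is in Appendix C.

### 4.3 ReLU Networks

Let $\mathcal H_{W,D}$ be the class of ReLU classifiers on $\mathbb R^n$ of width $W$ and depth $D$.

**Theorem 4.6.** *There are absolute constants $c,C>0$ with the following property. Suppose $4\le n\le W$, $\min\{W,D\}\ge C\ln N$ and $W^2D^2\le N$. For the class $\mathcal H_{W,D}$:*

1. *The upper bounds of Theorems 4.1 and 4.5 hold with $\Lambda=\min\{N,CW^2D^2\ln^2N\}$.*
2. *The lower bounds hold with $\Lambda=cW^2D^2/\ln N$, using data in $[0,1]^n$. For the term $\beta\sqrt{\delta/\ln N}$, assume also that $C\sqrt N\ln N/(WD)\le n\le W/C$.*

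**Proof idea.** Each hard classifier consists of a table lookup followed by a short computation. The proof is in Appendix D.

**Remark 4.7.** Under these assumptions, let $\alpha\ge1/2$ and suppose some network in the class is perfect. An adaptive trigger still forces error

$$\gtrsim\min\Big\{1,\frac{WD}{(1-\alpha)\sqrt N\,\ln N}\Big\}$$

on every learner. This is the second term of (1), up to a logarithm. The statement concerns the clean error itself. It does not exclude a smaller second term in an inequality that retains the first.

## 5 Method

The following learner attains the third entry of $r(\alpha)$. Let $\alpha<1/2$, so that $\beta<1$, and set

$$\xi=\Big(\frac{\alpha\delta\gamma}{\Delta^2}\Big)^{1/3},\qquad\omega=\frac{\gamma}{4(\gamma+\xi)},\qquad\tau=\delta+\omega(\alpha+\gamma),\qquad\zeta=\frac\Delta2\sqrt{\frac\delta\tau}.$$

**Algorithm 1 (Cover, then correct).** Take three disjoint parts $S_1,S_2,S_3$ of the poisoned sample, each of size $m=\lfloor N/3\rfloor$.

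**Step 1 (List).** Keep the hypotheses that accept at most $2\rho m+\Lambda$ samples of $S_1$ with label $0$. Let $\mathcal C$ contain one of them for each labeling that they induce on $S_1$. If there are none, output $\emptyset$.

**Step 2 (Cover).** Convert each $(x,y)\in S_2$ into a *draw*. The draw is void if $y=0$. Otherwise it is $T^k(x)$, where $k\ge0$ is chosen with probability $(1-\beta)\beta^k$.

Give each $h\in\mathcal C$ weight $1$, and repeat for $t=1,\dots,m$:

- Let $A_t$ be the set of points accepted by at least a fraction $\omega$ of the total weight.
- If draw $t$ is a point outside $A_t$, double the weight of every hypothesis containing it.

Let $A$ be the set of points lying in at least half of the sets $A_t$.

**Step 3 (Correct).** For $h\in\mathcal C$, define

$$g_h(x,y)=\frac{y}{1-\alpha}\sum_{k\ge0}(-\beta)^k\,\mathbf 1\big[T^k(x)\in h\setminus A\big].$$

Let $\hat h$ maximize $Z(h)=\sum_{(x,y)\in S_3}\ln(1+\zeta g_h(x,y))$ over $\mathcal C$. Output $A\cup\hat h$.

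Step 2 accepts non-target mass $O(\gamma/\omega)$. In return, it reduces the estimation error in Step 3 to $O(\sqrt{\delta\tau}/\Delta)$. Balancing these two quantities produces the cube root.

## 6 Conclusion

We have determined the optimal clean error under a known clean-label trigger up to absolute constants. It has exponent $2/3$ away from a transition at $\alpha=1/2$, and for sample-wise triggers the slower rate persists beyond that transition. The dependence on $1-\alpha$ in (1) is the correct one for adaptive triggers, while its square root is correct for fixed triggers.

**Limitations and Future Work.** Theorem 4.5 leaves a factor $\sqrt{\ln N}$, and Theorem 4.6 leaves logarithmic factors. We treat two classes and clean error only, not the attack success rate. Our learners need the value $\rho$ and are not computationally efficient. The hard distributions are worst-case constructions in which the two classes interleave at the scale of the trigger. It remains open which distributional assumptions restore the clean rate.

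## Appendix A. Proof of Theorem 4.1: Upper Bounds

### A.1 Preliminaries

"With high probability" means with probability $1-O(e^{-\Lambda})$. Since $e^{-\Lambda}\le\delta$, the resulting error bounds also hold in expectation. We use two standard facts.

**(F1)** Consider $m$ independent draws from $P$, with empirical measure $\hat P$, and a family of events with growth function $\Pi$. With probability at least $1-4\Pi(2m)e^{-mt/4}$, every event $B$ in the family satisfies $P(B)\le2\hat P(B)+t$. This follows from the relative deviation inequality (Boucheron et al., 2005, Theorem 5.1).

**(F2)** Let $I_t\in\{0,1\}$ have conditional mean $p_t$ given the past. Each of the inequalities

$$\sum I_t\le2\sum p_t+\Lambda,\qquad\sum p_t\le2\sum I_t+2\Lambda$$

fails with probability at most $e^{-\Lambda}$. Indeed, $e^{I_t-2p_t}$ and $e^{p_t/2-I_t}$ have conditional mean at most $1$, so Markov's inequality applies to their products.

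**Lemma A.1.** *For any $\alpha$ and any fixed trigger, Step 1 gives $|\mathcal C|\le e^\Lambda$. With high probability, every $h\in\mathcal C$ has $\mathcal D_0(h)\lesssim\gamma$, and some $h_\circ\in\mathcal C$ satisfies*

$$\mathcal D_1(h_\circ^c)\lesssim\rho+\frac\delta{1-\alpha},\qquad Q_1(h_\circ^c)\lesssim(1-\alpha)\rho+\alpha+\delta .$$

*Proof.* The size bound follows from the definition of capacity. By (F2), $h^*$ passes the test in Step 1. Let $h_\circ$ be its representative in $\mathcal C$.

Apply (F1) with $t=8\Lambda/m$ to the events $h\times\{0\}$, and again to the events $(h\triangle h^*)\times\{1\}$. This gives the bound on $\mathcal D_0(h)$, and also $Q_1(h_\circ\triangle h^*)\lesssim\delta$. The claims follow because (2) implies $Q_1\ge(1-\alpha)\mathcal D_1$ and $Q_1((h^*)^c)\le(1-\alpha)\rho+\alpha$. ∎

From now on, condition on an $S_1$ satisfying Lemma A.1.

**Lemma A.2.** *Run the voting procedure of Step 2 with any $\omega\le1/4$. Suppose the draws are independent with sub-probability law $\nu$, the missing mass being void. Then $\mathcal D_0(A)\lesssim\gamma/\omega$, and with high probability*

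$$\nu(h_\circ\setminus A)\lesssim\delta+\omega\,\nu(h_\circ^c).$$

*Proof.* Markov's inequality gives $\mathcal D_0(A_t)\le\max_{h\in\mathcal C}\mathcal D_0(h)/\omega$. Also $\mathcal D_0(A)\le\frac2m\sum_t\mathcal D_0(A_t)$. This proves the first claim.

Let $K$ count the updates caused by draws in $h_\circ$, and let $K'$ count the draws in $h_\circ^c$. Each update multiplies the total weight by at most $1+\omega$. The final weight of $h_\circ$ is $2^K$. Hence

$$2^K\le e^\Lambda(1+\omega)^{K+K'},$$

so $K\le3(\Lambda+\omega K')$.

By (F2), $K'\le2m\nu(h_\circ^c)+\Lambda$ and $\sum_t\nu(h_\circ\setminus A_t)\le2K+2\Lambda$. Finally, $\nu(h_\circ\setminus A)\le\frac2m\sum_t\nu(h_\circ\setminus A_t)$. ∎

### A.2 The Square-Root Bound

We may assume $\beta\gamma\le1$. Use the label-$1$ samples of $S_2$ directly as draws. Then $\nu=Q_1$, and no knowledge of $T$ is needed. Output $A$.

We have $\mathcal D_1(A^c)\le\mathcal D_1(h_\circ^c)+Q_1(h_\circ\setminus A)/(1-\alpha)$. Since $1/(1-\alpha)=1+\beta$, the two lemmas give

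$$\mathcal E(A,\mathcal D)\lesssim\gamma/\omega+\omega\beta+\beta\delta .$$

Take $\omega=\min\{1/4,\sqrt{\gamma/\beta}\}$. As $\beta\delta\le\beta\gamma\le\sqrt{\beta\gamma}$, the error is $O(\gamma+\sqrt{\beta\gamma})$.

### A.3 The Cube-Root Bound

Let $\alpha<1/2$ and run Algorithm 1. We may assume $\xi\le1$. The draws in Step 2 have law

$$\nu=(1-\beta)\sum_{k\ge0}\beta^k\,T^k_\#Q_1 .$$

Thus $\nu(h_\circ^c)\le Q_1(h_\circ^c)+\beta\lesssim\alpha+\gamma$, and Lemma A.2 gives $\nu(h_\circ\setminus A)\lesssim\tau$. Condition on such an $A$.

By (2), $Q_1=(1-\alpha)(I+\beta T_\#)\mathcal D_1$. Inverting by the geometric series shows that

$$\mathbb E_Q\,g_h=\mathcal D_1(h\setminus A).$$

Because $(1-\alpha)(1-\beta)=\Delta$, we also have $|g_h|\le1/\Delta$ and $\mathbb E|g_h|\le\nu(h\setminus A)/\Delta$. Consequently $|\zeta g_h|\le1/2$ and $\mathbb Eg_{h_\circ}^2\lesssim\tau/\Delta^2$.

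For every $h$, we have $\mathbb Ee^{Z(h)}\le e^{m\zeta\mathbb Eg_h}$. By Markov's inequality and a union bound, with high probability

$$Z(h)\le m\zeta\,\mathbb Eg_h+2\Lambda\quad\text{for all }h\in\mathcal C.$$

Next, $1/(1+z)\le1-z+2z^2$ for $|z|\le1/2$. Applying Markov's inequality to $e^{-Z(h_\circ)}$ gives, with high probability,

$$Z(h_\circ)\ge m\zeta\,\mathbb Eg_{h_\circ}-2m\zeta^2\,\mathbb Eg_{h_\circ}^2-\Lambda .$$

Since $Z(\hat h)\ge Z(h_\circ)$, we obtain

$$\mathcal D_1(h_\circ\setminus A)-\mathcal D_1(\hat h\setminus A)\le\frac{3\Lambda}{m\zeta}+2\zeta\,\mathbb Eg_{h_\circ}^2\lesssim\frac{\sqrt{\delta\tau}}\Delta .$$

The target mass missed by $A\cup\hat h$ is at most $\mathcal D_1(h_\circ^c)$ plus the left side. Therefore

$$\mathcal E(A\cup\hat h,\mathcal D)\lesssim\frac\gamma\omega+\frac{\sqrt{\delta\tau}}\Delta .$$

The first term equals $4(\gamma+\xi)$. The square of the second is

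$$\frac{\delta\omega\alpha}{\Delta^2}+\frac{\delta\omega\gamma}{\Delta^2}+\frac{\delta^2}{\Delta^2}.$$

The first summand is at most $\xi^2/4$. For the other two there are two cases.

- If $\alpha\le1/4$, then $\Delta\ge1/2$ and both are $O(\gamma^2)$.
- If $\alpha>1/4$, then $\gamma\le6\alpha$, so the second is $O(\xi^2)$. The third is at most $\xi^3/\alpha\le4\xi^2$.

The error is thus $O(\gamma+\xi)$. Together with A.2, this proves $R_{\rm vec}\le R_{\rm map}\lesssim r(\alpha)$.

### A.4 Symmetry for Vector Triggers

Let $T(x)=x+v$. Subtracting $v$ from every observed input with label $1$ produces a sample poisoned at rate $1-\alpha$ with trigger $-v$. This operation is reversible. Hence, for each class, $R_{\rm vec}$ is the same at $\alpha$ and $1-\alpha$. Both bounds for $R_{\rm vec}$ therefore reduce to the case $\alpha\le1/2$. ∎

## Appendix B. Proof of Theorem 4.1: Lower Bounds

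### B.1 A General Construction

Let $G=\{0,\dots,2N+1\}$ be a set of *positions*, and let $\bot$ be one additional point. A *gadget* consists of measures $\mu_0,\mu_1$ on $G$ and maps $t_0,t_1$ from their supports to $G\cup\{\bot\}$. We require

$$\mu_0(G)\le1,\qquad\mu_0(\text{odd positions})=0,\qquad\sigma:=\mu_1(\text{odd positions})>0 .$$

Let $\pi_i=(1-\alpha)\mu_i+\alpha(t_i)_\#\mu_i$ be the poisoned measures. For a prime $q$, define, with $0/0=0$,

$$\kappa=\sum_{s\in G}\frac{(\pi_1(s)-\pi_0(s))^2}{\pi_0(s)+\pi_1(s)/q}.$$

**The class.** The set of *sites* is $U=[b]\times\mathbb F_q^2$. The domain is $(U\times G)\cup\{\bot\}$, viewed as a subset of $\mathbb Z^4$ with $\bot$ at the origin. A parameter $\theta=(\ell_1,\dots,\ell_b)$ consists of $b$ non-vertical lines in $\mathbb F_q^2$. A site $(j,z)$ has *state* $1$ if $z\in\ell_j$, and state $0$ otherwise. Put

$$h_\theta=\{(u,s):s\text{ is even, or }u\text{ has state }1\}.$$

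There are $q^{2b}$ such hypotheses.

**The distribution.** Let $\varepsilon=\sigma/(4q)$, and let $\bar\mu$ be $\mu_1$ conditioned on the odd positions. Define $\mathcal D^\theta$ as follows.

- At a site $u$ of state $i$, the point $(u,s)$ has label-$1$ mass $\mu_i(s)/(4|U|)$.
- The point $(u,s)$ has label-$0$ mass $\varepsilon\bar\mu(s)/|U|$. If $\rho<\delta$, this mass is omitted at sites of state $1$.
- All remaining mass is placed on $\bot$ with label $0$.

**The trigger.** At a site of state $i$, the map $T$ sends $(u,s)$ to $(u,t_i(s))$, or to $\bot$ if $t_i(s)=\bot$. When $t_0$ and $t_1$ are restrictions of one map $t$, the trigger does not depend on $\theta$. Disclosing it then reveals nothing.

**Lemma B.1.** *Suppose $q\ge17$, $\mu_1(G)\le q$, $b\ln q\ge\Lambda/4$, and*

$$\text{(i)}\ \ \sigma\le\gamma q^2/32,\qquad\qquad\text{(ii)}\ \ \kappa\le\delta q/16 .$$

*Then every $\mathcal D^\theta$ is admissible. For uniform $\theta$, every learner has error at least $\sigma/(24q)$ with probability at least $1-e^{-\Lambda/64}$.*

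*Proof.* Exactly a fraction $1/q$ of the sites have state $1$. The label-$1$ mass is therefore at most $1/2$. Also $\varepsilon\le1/4$, so $\mathcal D^\theta$ is well defined. By (i), $\varepsilon/q\le\gamma/128$. The error of $h_\theta$ is $0$ if $\rho<\delta$, and is $\varepsilon/q\le\rho$ otherwise. This proves admissibility.

**Step 1: Small error requires finding many lines.** For a classifier $A$, let

$$\phi_j(z)=\bar\mu\{s:((j,z),s)\in A\}.$$

Write $\phi_j(\ell)$ for its average on a line and $\bar\phi_j$ for its average on the plane. Put $d_j=\phi_j(\ell_j)-\bar\phi_j$. Counting errors at odd positions gives

$$\mathcal E(A,\mathcal D^\theta)\ge\frac\varepsilon b\sum_j\Big[(1-\phi_j(\ell_j))+\Big(\bar\phi_j-\frac1q\Big)\Big]=\varepsilon\Big(1-\frac1q-\frac1b\sum_jd_j\Big).\tag{3}$$

Let $F$ be the event that $d_j\ge1/2$ for at least half of the indices $j$. Outside $F$, the average of the $d_j$ is at most $3/4$, so the error is at least $\varepsilon/6$.

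**Step 2: Guessing rarely succeeds.** Suppose $A$ is independent of $\theta$. The heights of a random non-vertical line at distinct abscissas are uniform and pairwise independent. Given $A$, the $d_j$ are therefore independent, with mean $0$ and variance at most $1/(4q)$. Chebyshev's inequality gives $\Pr(d_j\ge1/2)\le1/q$. Hence

$$\Pr(F)\le2^bq^{-b/2}\le q^{-b/4}.\tag{4}$$

**Step 3: The sample carries little information.** Let $Q^\theta$ be the law of one poisoned sample, and let $\bar Q$ be its average over $\theta$. The masses at $\bot$ do not depend on $\theta$.

Fix a position and a label, and let $m_i/|U|$ be their poisoned mass at a site of state $i$. Each site has state $1$ with probability $1/q$. Summing over sites, this position and label contribute

$$\frac{\frac1q(1-\frac1q)(m_1-m_0)^2}{\frac1qm_1+(1-\frac1q)m_0}\le\frac1q\cdot\frac{(m_1-m_0)^2}{m_0+m_1/q}$$

to $\chi^2(Q^\theta\|\bar Q)$. Summing over positions and labels, and using (i) and (ii),

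$$\chi^2(Q^\theta\|\bar Q)\le\frac\kappa{4q}+\frac\varepsilon q\,\mathbf 1[\rho<\delta]\le\frac\delta{32}.$$

The likelihood ratio of $N$ samples thus has second moment at most $e^{\Lambda/32}\le q^{b/8}$ under $\bar Q^N$. Under $\bar Q^N$ the output is independent of $\theta$, so (4) applies. By Cauchy–Schwarz, the true probability of $F$ is at most

$$(q^{b/8}q^{-b/4})^{1/2}=q^{-b/16}\le e^{-\Lambda/64}.\qquad∎$$

Every prime used below satisfies $q\le N^2$. We take $b=\lfloor\Lambda/(2\ln q)\rfloor\ge1$. Then $b\ln q\ge\Lambda/4$, and the class has capacity at most $\Lambda$. The required primes exist by Bertrand's postulate.

### B.2 Three Gadgets

**Gadget 1: The term $\gamma$.** Take $t(s)=s+1$, $\mu_0=0$ and $q=17$. Let $\mu_1$ put mass $\sigma=\delta/16$ at position $1$. Then $\kappa=q\sigma$, and Lemma B.1 gives error $\gtrsim\delta$.

Separately, consider the distribution concentrated on $\bot$ that has label $1$ with probability $\rho$. It is admissible and forces error at least $\rho$. Thus $R_{\rm vec}\gtrsim\gamma$.

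**Gadget 2: A vector trigger, $\alpha\le1/2$.** Take $t(s)=s+1$, so that the trigger is the vector $(0,0,0,1)$. Let $\mu_0$ put mass $1/(2N)$ on each of $0,2,\dots,2N$. Given $\sigma\le1/2$, obtain $\mu_1$ by moving mass $\sigma/N$ from $2i$ to $2i+1$, for each $0\le i<N$.

The measure $\pi_0$ equals $(1-\alpha)/(2N)$ at even positions and $\alpha/(2N)$ at odd positions. Moreover,

$$|\pi_1(s)-\pi_0(s)|=\frac\sigma N\cdot\begin{cases}1-\alpha,&s=0,\\ \Delta,&1\le s\le2N-1,\\ \alpha,&s=2N,\\0,&s=2N+1.\end{cases}$$

Therefore

$$\kappa\le\frac{4\sigma^2\Delta^2}\alpha+\frac{2\sigma^2}N\le\frac{4\sigma^2\Delta^2}{\alpha}+\frac{\delta q}{32}.\tag{5}$$

Let $\eta=\min\{\sqrt{\alpha\gamma},(\alpha\delta\gamma/\Delta^2)^{1/3}\}$, where the second entry is infinite if $\Delta=0$. If $\eta\le\gamma$, Gadget 1 already gives error $\gtrsim\eta$.

Otherwise take $\sigma=\eta^2/\gamma\le\alpha$ and a prime $q\in[128\eta/\gamma,\,256\eta/\gamma]$. Condition (i) is immediate. Condition (ii) follows from (5), because

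$$\frac{4\sigma^2\Delta^2}\alpha=\frac{4\eta^4\Delta^2}{\alpha\gamma^2}\le\frac{4\eta\delta}\gamma\le\frac{\delta q}{32}.$$

Lemma B.1 gives error $\gtrsim\sigma/q\gtrsim\eta$. Since $\beta\le2\alpha$, we conclude that $R_{\rm map}\ge R_{\rm vec}\gtrsim r(\alpha)$ for $\alpha\le1/2$.

**Gadget 3: A sample-wise trigger, $\alpha\ge1/2$.** Take $t(1)=\bot$ and $t(s)=s-1$ for $s\ge2$. For $1\le s\le2N$, let $\mu_0(s)=a\beta^{-s}$ at even $s$ and $\mu_1(s)=a\beta^{-s}$ at odd $s$. All other masses are zero. Choose $a$ so that $\mu_0(G)=1$. Then $\sigma=\mu_1(G)=\beta$.

Since $\alpha\beta^{-s-1}=(1-\alpha)\beta^{-s}$, the measures $\pi_0$ and $\pi_1$ agree on $G$ except at $s=2N$, where $\pi_1$ vanishes. As $\beta\ge1$,

$$\kappa=\pi_0(2N)\le\mu_0(2N)\le1/N\le\delta .$$

Take a prime $q$ between $17\max\{\beta,\sqrt{\beta/\gamma}\}$ and twice that value. Lemma B.1 applies and gives error $\gtrsim\min\{1,\sqrt{\beta\gamma}\}$. With Gadget 1, this yields $R_{\rm map}\gtrsim r(\alpha)$ and completes the proof of Theorem 4.1. ∎

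### B.3 Proofs of Remarks 4.3 and 4.4

For Remark 4.3, Sauer's lemma gives capacity $O(d\ln(N/d))$, and hence the upper bound. For the lower bound, assume $\alpha\le1/2$ by A.4. Lemma B.1 and Gadget 2 need only $1\le\Lambda\le N$. Apply them with

$$\Lambda=(d/3)\ln(N/d),\qquad b=\lfloor d/2\rfloor.$$

For large $N/d$ we have $\eta/\gamma\ge(\alpha/\delta)^{1/3}\ge(N/d)^{1/4}$, so $b\ln q\ge\Lambda/4$. Lines cannot shatter three points, so the class has VC dimension at most $2b\le d$.

For Remark 4.4, use Gadget 2 but place all label-$0$ mass on $\bot$. Condition (i) is then unnecessary. An output in the class has $\bar\phi_j=1/q$, so the missed target mass alone gives (3). Take $q=17$ and $\sigma=\min\{1/2,\sqrt{\alpha\delta}/(3\Delta)\}$. By (5), condition (ii) holds, and the error is $\gtrsim\sigma$. ∎

## Appendix C. Proof of Theorem 4.5

### C.1 Upper Bound

Keep the hypotheses that accept at most $2\rho N+\Lambda$ samples with label $0$. These samples are untouched. By (F1) and (F2), with high probability $h^*$ is kept and every kept hypothesis has $\mathcal D_0(h)\lesssim\gamma$.

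In each of $k$ rounds, choose a kept hypothesis covering the largest number of label-$1$ samples not yet covered. Let $A$ be the union of the choices. Then $\mathcal D_0(A)\lesssim k\gamma$.

Let $u_0$ count the unselected label-$1$ samples outside $h^*$. Let $u$ count all observed label-$1$ samples outside $h^*$. By (F2), whatever the attacker does,

$$u_0\le2(1-\alpha)\rho N+\Lambda,\qquad u\le u_0+2\alpha N+\Lambda.$$

At most $u$ label-$1$ samples remain uncovered after the first round. The gains of successive rounds do not increase, so round $k+1$ would gain at most $u/k$. In particular, $h^*\setminus A$ contains at most $u/k$ label-$1$ samples. Thus $A$ misses at most $u_0+u/k$ unselected ones.

The original samples, with their selection indicators, are independent and identically distributed. Apply (F1) with $t=8k\delta$ to the events "label $1$, unselected, and outside $h_1\cup\dots\cup h_k$". Their growth function at $2N$ is at most $e^{k\Lambda}$. We obtain

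$$(1-\alpha)\mathcal D_1(A^c)\lesssim(1-\alpha)\rho+\alpha/k+k\delta .$$

Hence $\mathcal E(A,\mathcal D)\lesssim k(\gamma+\beta\delta)+\beta/k$. Taking $k=\lceil\sqrt{\beta/(\gamma+\beta\delta)}\,\rceil$ proves the upper bound.

### C.2 The Terms $\gamma$ and $\sqrt{\beta\gamma}$

We have $R_{\rm ad}\ge R_{\rm map}$. By Theorem 4.1, only the case $\gamma<\alpha<1/2$ needs an argument.

Let $\mu_0$ be the unit mass at position $0$, with $t_0(0)=1$. Let $\mu_1$ have masses $1-\alpha$ and $\alpha$ at positions $0$ and $1$, with $t_1$ the identity. Then $\sigma=\alpha$ and $\kappa=0$. Apply Lemma B.1 with a prime $q\in[17\sqrt{\alpha/\gamma},\,34\sqrt{\alpha/\gamma}]$. It gives error $\gtrsim\sqrt{\alpha\gamma}$.

### C.3 The Term $\beta\sqrt{\delta/\ln N}$

By C.2, we may assume that $\alpha\ge1/2$ and that $\delta$ is below a small absolute constant. Put $b=\lfloor\Lambda/(2\ln N)\rfloor$. Choose a prime $p$ with

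$$N/(32b)\le p^2\le N/(8b).$$

Since $\delta$ is small, $p\ge1000$. Set

$$M=\lfloor p^2/32\rfloor,\qquad\varepsilon=10^{-4}\min\Big\{1,\frac{\sqrt{b/N}}{1-\alpha}\Big\}.$$

It suffices to force expected error $\varepsilon/5$.

**The class and distribution.** The domain consists of two anchor points and $b$ blocks, each a copy of $[M]^{\mathbb F_p}$. A hypothesis accepts the first anchor and one slice $\{x:x_i=v\}$ in each block. There are $(pM)^b\le e^\Lambda$ hypotheses. Choose the true one uniformly.

Each block has label-$1$ mass $\varepsilon/b$, uniform on its true slice. It also has label-$0$ mass $\varepsilon/b$, uniform off that slice. The first anchor has label $1$, the second has label $0$, and each has mass $1/2-\varepsilon$. The true hypothesis has zero error.

Every input also carries an independent uniform tag in $[0,1]$, which the hypotheses ignore and the attacker leaves unchanged. Tags make the samples distinct almost surely. Any reassignment of the selected samples is therefore realized by a trigger map.

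**The attack.** If fewer than $bp^2$ samples are selected, do nothing. Otherwise, treat as follows each block having at most $p$ unselected label-$1$ samples. Let its true slice be $\{x_i=v\}$.

Pad these samples with independent uniform points of the slice to obtain $p$ points. Index them in random order as $x^a$, $a\in\mathbb F_p$. Choose $k\in\mathbb F_p$ uniformly, and define a table $V:\mathbb F_p^2\to[M]$ by

$$V(i,k)=v,\qquad V\big(i',\,k+(i-i')a\big)=x^a_{i'}\quad(i'\ne i,\ a\in\mathbb F_p).$$

Fill the other entries of row $i$ independently and uniformly. For $(a,w)\in\mathbb F_p^2$, define a point $z^{a,w}$ by

$$z^{a,w}_{i'}=V(i',\,w-i'a).$$

Then $z^{a,\,ia+k}=x^a$. The multiset $\{z^{a,w}\}$ therefore contains all unselected label-$1$ samples of the block.

Use selected samples to supply the missing members of these multisets, and send all other selected samples to the first anchor. Assign these destinations to the selected samples in random order.

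Given $(i,k)$, the entries of $V$ are independent and uniform. Hence **$V$ is independent of $(i,k)$**, while the resulting multiset depends only on $V$.

**The error.** Given the true hypothesis, the poisoned sequence is exchangeable. We may therefore assume that the learner uses only the multiset of untagged labeled samples and independent randomness.

Fix a block. Let $\phi(x)$ be the fraction of tags accepted at $x$, and put

$$d(i,v)=\mathbb E[\phi\mid x_i=v]-\mathbb E\phi,$$

with $x$ uniform on the block. As in (3), the block contributes error at least

$$\frac\varepsilon b\Big(1-\frac1M-d(i,v)\Big)$$

at the true pair $(i,v)$. It suffices to show that $\Pr(d(i,v)\ge1/2)\le1/2$, since then $\mathbb E\,d(i,v)\le3/4$.

We discard three events.

1. Fewer than $bp^2\le N/8$ samples are selected. The expected number is at least $N/4$, so this has probability at most $e^{-N/32}$.
2. The block has more than $p$ unselected label-$1$ samples. By Markov's inequality, this has probability at most $(1-\alpha)\varepsilon N/(bp)\le0.001$.
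3. The label-$0$ samples of the block differ from coupled samples that are uniform on the whole block. The coupling fails only if one of the latter falls in the slice. This has probability at most $\varepsilon N/(bM)\le0.11$.

Consider the experiment with these uniform label-$0$ samples. Condition on the label, block and selection status of every original sample, outside events 1 and 2. This conditioning is independent of the true hypothesis. Given $V$, the learner's output is now independent of $(i,k)$, which is uniform on the $p^2$ cells of the table.

For a fixed $\phi$, the functions $x\mapsto d(i',x_{i'})$ are projections of $\phi-\mathbb E\phi$ onto mutually orthogonal subspaces. Bessel's inequality gives

$$\sum_{i',v'}d(i',v')^2\le M/4.$$

So at most $M$ pairs $(i',v')$ have $d(i',v')\ge1/2$.

The entry $V(i,k)$ is repeated in its row with probability at most $p/M$. Cells with unrepeated entries give distinct pairs $(i',V(i',k'))$. Thus $d(i,v)\ge1/2$ has conditional probability at most $M/p^2+p/M\le0.07$. Adding the three discarded events leaves a total below $1/2$. ∎

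## Appendix D. Proof of Theorem 4.6

A ReLU network with $P$ parameters and depth $D$ has VC dimension $O(PD\ln P)$ (Bartlett et al., 2019). Here $P=O(W^2D)$. Sauer's lemma gives capacity $O(W^2D^2\ln^2N)$. This proves the upper bounds, which are trivial when $\Lambda=N$.

For the lower bounds, it suffices to realize each hard hypothesis on its domain by a network in $\mathcal H_{W,D}$. An affine rescaling, undone by the first layer, places the domain in $[0,1]^n$.

We use the following lookup result (Lu et al., 2021, Lemma 5.7). For any positive integers $W',D'$ and any list of $W'^2D'^2$ bits, a ReLU network of width $O(W')$ and depth $O(D')$ maps each index to its bit.

**The construction in Appendix B.** The slope and intercept of $\ell_j$ occupy $O(\ln q)$ bits. Look them up in parallel, with

$$W'=\lfloor c'W/\ln q\rfloor,\qquad D'=\lfloor c'D\rfloor,$$

for a small constant $c'$. This uses at most half the available width and depth. Since $q\le N^2$ and $b\le cW^2D^2/(2\ln N\ln q)$, the tables have room for all blocks when $c$ is small. They also have room for a dummy entry for $\bot$.

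The remaining operations are exact on integers.

- A comparison is $\mathbf 1[z\ge k]=\mathrm{ReLU}(z-k+1)-\mathrm{ReLU}(z-k)$.
- The product of a bit $e$ and an integer $0\le a<q$ is $\mathrm{ReLU}(a-q(1-e))$.
- Reducing an integer of size $N^{O(1)}$ modulo $q$ or modulo $2$ takes $O(\ln N)$ conditional subtractions.

Membership in the line, the parity of the position and equality to $\bot$ are therefore decided in width and depth $O(\ln N)$. This fits when $C$ is large.

**The construction in Appendix C.3.** The input has $p+2$ coordinates, and $p\lesssim\sqrt N\ln N/(WD)$. It therefore fits in $\mathbb R^n$ under the additional assumption. The pair $(i,v)$ occupies $O(\ln N)$ bits, and $b\le cW^2D^2/\ln^2N$. It can be looked up as above with $W'=\lfloor c'W/\ln N\rfloor$.

Identify $\mathbb F_p$ with $\{0,\dots,p-1\}$. Then

$$\mathbf 1[x_i=v]=\sum_{i'}\mathrm{ReLU}\big(1-|i-i'|-|x_{i'}-v|\big).$$

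Carrying the input forward and evaluating this expression take width $O(n)$. The anchors are recognized by their block indices. ∎

## Appendix E. Selecting a Subset of Prescribed Size

Suppose the sample has $N_1$ target examples. Select a uniform subset of exactly $\lfloor\alpha(N_1+1)\rfloor$ of them. This number is $\alpha N_1$ rounded up or down.

It is also a mode of the binomial law with parameters $N_1$ and $\alpha$. Independent selection therefore produces this size with probability at least $1/(N+1)$. It follows that every event is at most $N+1$ times as likely under the prescribed-size rule as under independent selection.

The bounds in Appendices A, B.1, B.2, C.1 and C.2 fail with probability $O(e^{-\Lambda/64})$. Since $\Lambda\ge200\ln N$, they hold under the prescribed-size rule with failure probability $O(1/N)$.

Appendix C.3 uses only that the selection is exchangeable and independent of the inputs given the labels, together with the bounds on events 1 and 2. The probability of event 1 remains exponentially small in $N$. Since $(1-\alpha)N\ge1$, the bound for event 2 increases by at most a factor of four. That proof therefore also applies. ∎
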